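# Context-Based Dynamic Pricing with Unknown Price–Context Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially linear demand models assume that context has the same effect at every price. We remove this assumption. Expected demand at price $p$ and context $x\in\mathbb R^d$ is $\theta(p)^\top x$, where $\theta$ is an unknown $k$th-order smooth curve. Contexts satisfy a spread condition that holds for standardized log-concave or independent sub-Gaussian features. We turn any online demand forecaster into a pricing policy with regret
$$\widetilde{\mathcal O}\Big(\sqrt{T\mathcal E}+\sqrt{dT}+d^{\frac{k}{4k+2}}T^{\frac{k+1}{2k+1}}\Big),$$
where $\mathcal E$ is the forecaster's cumulative squared error and is unknown to the policy. Exploration therefore adds to the cost of forecasting, whereas earlier reductions multiply the two. The last term is the cost of testing the forecasts across prices. We prove that it is unavoidable, even when $\theta(p)$ is known to be a scalar function times a fixed vector. As an application, we determine the minimax regret, up to logarithmic factors, when $\theta$ spans $r$ dimensions. One policy attains it for every $r$.

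## 1 Introduction

A seller who prices from contextual data must decide how price and context combine to produce demand. Bu, Simchi-Levi and Wang [5] studied this question through partially linear models, including $f(p)+a^\top x$ with $f$ smooth. They found the optimal dependence of regret on the horizon and left dimension-dependent lower bounds open.

In that model a feature moves demand equally at all prices. Yet income, for example, may matter little at a bargain price and greatly at a premium one. Once the coefficients vary with price, many models compete: one index of varying strength, several indices, a few relevant features, or a trained network. Online regression can choose among them cheaply. Pricing is harder, because a wrongly pessimistic forecast keeps the seller from trying the price that would correct it. We ask how much this exploration must cost.

In each period $t=1,\dots,T$, the seller observes an i.i.d. context $x_t\in\mathbb R^d$ of unknown distribution, charges $p_t\in[1,2]$, and observes
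$$D_t=\mu(p_t,x_t)+\varepsilon_t,\qquad \mu(p,x)=\theta(p)^\top x .$$
Given the past and $(p_t,x_t)$, the noise is centered and $\sigma$-sub-Gaussian, with a law that depends only on $(p_t,x_t)$. If one coordinate of $x$ is constant, the model reads $f(p)+a(p)^\top x$, and the model above is the case of constant $a$. We call $\dim\operatorname{span}\{\theta(p):p\in[1,2]\}$ the *rank* of demand. The regret of a policy $\pi$ is
$$R^\pi(T)=\mathbb E\sum_{t=1}^T\Big[\max_{p\in[1,2]}p\,\mu(p,x_t)-p_t\,\mu(p_t,x_t)\Big].$$

### 1.1 Main results

We assume $T\ge3$ and $d\le T$. The smoothness parameters $k,\delta$ and the spread constant $\kappa$ are defined in Section 2. The symbols $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hide powers of $\ln T$ and constants depending on $k,\kappa,\sigma$, but no dependence on $d$, $r$ or $\delta$. Put
$$\rho(s)=\big(\delta s^kT^{k+1}\big)^{\frac1{2k+1}},\qquad N_s=(\delta^2T/s)^{\frac1{2k+1}},$$
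so that $\rho(s)=\sqrt{N_ssT}=\delta N_s^{-k}T$. This is the regret of learning $s$ numbers in each of $N_s$ price segments.

**A reduction from pricing to forecasting.** For any forecaster with cumulative squared error $\mathcal E$, our policy has regret $\widetilde{\mathcal O}(\sqrt{T\mathcal E}+\sqrt{dT}+\rho(\sqrt d))$. It knows neither $\mathcal E$ nor the model behind the forecaster (Theorem 1).

**The cost of testing.** Every policy has regret $\widetilde\Omega(\sqrt{dT}+\rho(\sqrt d))$ on rank-one demand (Theorem 2). Counting parameters would predict $\sqrt{dT}+\rho(1)$, which is too small by a power of $d$ at long horizons.

**Statistical complexity at every rank.** For $1\le r\le d$, the minimax regret over demand of rank at most $r$ is
$$\widetilde\Theta\Big(\sqrt{dT}+\rho\big(r\vee\sqrt d\big)+\min\big\{\sqrt{rdT},\,\rho(d)\big\}\Big),\tag{1}$$
and it is attained without knowing $r$ (Theorems 3 and 4). For $k=\delta=1$, it is $\sqrt{dT}+d^{1/6}T^{2/3}$ at fixed rank and $d^{1/3}T^{2/3}$ at full rank.

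### 1.2 Related work

**Pricing with smooth demand.** Wang, Chen and Simchi-Levi [22] combine local polynomials with biased linear bandits. Bu et al. [5] add contexts and optimism across price segments. We use all three devices. Later work treats additive demand $f(p)+g(x)$ [6] and valuation models driven by a scalar index [9, 12]. Each of these papers fixes in advance how context enters.

**Reductions and model selection.** With $N$ actions, the reduction of Foster and Rakhlin [11] gives regret of order $\sqrt{NT\mathcal E}$. The confidence sets of [2] multiply $\mathcal E$ by the ambient dimension instead. Both are tuned with a bound on $\mathcal E$. For unrestricted contexts the product is necessary [3], and model selection has a real cost [18]. Foster, Krishnamurthy and Luo [10] use quadratic tests to select among nested linear models, with regret of order $T^{2/3}$. For finitely many contexts, [14, 16] ask whether low-rank regret is governed by the number of parameters. Theorem 2 gives a negative answer when contexts are feature vectors.

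**Testing versus estimation.** It is classical that a $d$-dimensional regression can be tested with about $\sqrt d$ times fewer samples than it can be estimated [13]. This fact underlies adaptive confidence sets [17, 20], and our statistic is the jackknife form used in econometrics [8]. The closest bandit result is by Kong, Brunskill and Valiant [15]. They estimate the optimal value of an $N$-armed linear model with Gaussian contexts from a number of samples of order $N\sqrt d$, but do not find the optimal policy or control regret.

Table 1: Regret bounds, omitting logarithmic factors

| Paper | Demand | Upper bound | Lower bound | Key assumption |
|---|---|---|---|---|
| [5] | $f(p)+a^\top x$ | $d(\sqrt T+\rho(1))$ | $\sqrt T+\rho(1)$ | No interaction |
| [11] | Arbitrary, $N$ prices | $\sqrt{NT\mathcal E}$ | See [3] | Known $\mathcal E$ |
| This work | $\theta(p)^\top x$, $N$ prices | $\sqrt{T(\mathcal E+N\sqrt d)}+Nd$ | | Spread contexts |
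| This work | Rank one | $\sqrt{dT}+\rho(\sqrt d)$ | Matching | Spread contexts |
| This work | Rank $r$ | Eq. (1) | Matching | Spread contexts |

## 2 Dynamic Pricing with an Arbitrary Forecaster

All norms are Euclidean or operator norms unless marked, and $\|v\|_A^2=v^\top Av$.

**Assumption 1** *Let $k\ge1$, $m=\lceil k\rceil$ and $0<\delta\le1$. The curve $\theta$ has $m-1$ derivatives, $\|\theta^{(i)}(p)\|\le1$ for $0\le i<m$, and*
$$\|\theta^{(m-1)}(p)-\theta^{(m-1)}(p')\|\le\delta|p-p'|^{k-m+1}.$$

We write $\mathcal F_r$ for the set of such curves with rank at most $r$.

**Assumption 2 (spread contexts)** *There is $\kappa\ge1$ such that for all $u\ge1$:*

*(a) $\mathbb P(|v^\top x|>\kappa u)\le e^{-u}$ for every unit vector $v$;*

*(b) $\mathbb P(\|\Pi x\|<1/\kappa)\le e^{-u}$ for every orthogonal projection $\Pi$ of rank at least $\kappa u^2$.*

A dimension-free $\kappa$ works for independent standardized sub-Gaussian coordinates [21] and for isotropic log-concave vectors [19]. This remains true after appending a constant coordinate, taking mixtures, or reweighting by a bounded density. For fixed $d$, every bounded distribution qualifies, since (b) is vacuous when $\kappa>d$.

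A *forecaster* receives training examples $(p_s,x_s,D_s)$ one at a time. On request, it gives a prediction $\hat y_t$ at $(p_t,x_t)$. Its error under our policy is
$$\mathcal E=\mathbb E\sum_{t\text{ used for training}}\big(\hat y_t-\mu(p_t,x_t)\big)^2 .$$
Its predictions need not be linear in $x$ or smooth in $p$.

The policy rests on three ideas.

**Local polynomials on a menu.** Let $\epsilon=\max\{\sqrt{dT},\rho(\sqrt d)\}/T$. The *menu* $\mathcal P$ consists of the midpoints of $\lceil1/\epsilon\rceil$ equal subintervals of $[1,2]$. Separately, cut $[1,2]$ into $\lceil(\delta/\epsilon)^{1/k}\rceil$ equal intervals. These divide the menu into nonempty *segments* $\mathcal P_1,\dots,\mathcal P_N$. For $p$ in an interval with left endpoint $l$, set
$$\varphi(p)=m^{-1/2}\big(1,p-l,\dots,(p-l)^{m-1}\big)^\top,\qquad \phi(p,x)=\varphi(p)\otimes x .$$
For $w\in\mathbb R^{md}$, let $w(p)=(\varphi(p)\otimes I_d)^\top w$, so that $\phi(p,x)^\top w=w(p)^\top x$. Taylor's theorem gives vectors $w_j^*$ such that, with $\Delta=\epsilon\le1$,
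$$\|\varphi(p)\|\le1,\qquad\|w_j^*\|\le m,\qquad\|\theta(p)-w_j^*(p)\|\le\Delta\quad(p\in\mathcal P_j).\tag{2}$$

**Auditing the forecasts.** Estimating $w_j^*$ to accuracy $h$ takes about $d/h^2$ observations. Checking a proposed value takes about $\sqrt d/h^2$. We obtain a proposal by regressing the *forecasts* on $\phi$, and check it against demands withheld from the forecaster. A rejection shows that the forecaster made large errors, so rejected blocks of periods can be charged to $\mathcal E$.

**Correcting the untested directions.** An audit controls only the mean squared error on contexts for which the seller chose that segment. Optimism needs a valid bound at each new context and every price. Assumption 2(b) implies that any large set of contexts, however selected, leaves only polylogarithmically many directions untested. We learn these by a small ridge regression. Assumption 2(a) converts the error in all other directions into a pointwise bound.

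**Parameters and state.** Let $\ell=\ln T$ and
$$\Lambda=C_1\ell,\quad q_0=\lceil4\kappa\ell^2\rceil,\quad c_0=\frac1{8\kappa^2q_0},\quad n_0=\lceil C_2dq_0\rceil,\quad\gamma=C_3\ell^5 .$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in this order, depending only on $m,\kappa,\sigma$.

As in [4], we use accuracy levels $h_i=2^{-i}$. Let $J\ge0$ be the largest integer with $h_J\ge\Delta\vee T^{-1/2}$. For each segment $j$ and level $1\le i\le J$, a *unit* has accuracy $h=h_i$ and block size
$$n=\lceil\sqrt d/h^2\rceil+4md+2n_0|\mathcal P_j| .$$
It stores matrices $\Phi,S,U$, vectors $z,\bar w$, a block of audit periods, and a set $\mathcal C$ of correction periods. With $\phi_s=\phi(p_s,x_s)$, $\psi=U^\top\phi$ and $V=I+\sum_{s\in\mathcal C}\psi_s\psi_s^\top$, its estimate is
$$\hat\mu(p,x)=\phi^\top\bar w+\psi^\top V^{-1}\sum_{s\in\mathcal C}\psi_s\big(D_s-\phi_s^\top\bar w\big).$$
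The unit *certifies* $p$ if $\|\varphi(p)\|_{\Phi^{-1}}\le1$. It *covers* $(p,x)$ if, in addition, $\|\psi\|_{V^{-1}}\le h$. Level $0$ covers everything and estimates $0$.

---
**Algorithm 1:** Optimistic Pricing with Audited Forecasts

Initialize each unit with $\Phi=h^2I_m$, $S=h^2I_{md}$ and $z=\bar w=0$. The matrix $U$ has no columns, and the block and $\mathcal C$ are empty. In period $t$:

1. Observe $x_t$. For $p\in\mathcal P$, let $i(p)$ be the largest $i$ such that levels $0,\dots,i$ of its segment all cover $(p,x_t)$.
2. Charge a price $p_t\in\mathcal P$ maximizing $p\,\big(\hat\mu_{i(p)}(p,x_t)+\gamma h_{i(p)}\big)$.
3. If $i(p_t)<J$, assign the period to the unit of its segment at level $i(p_t)+1$.
   - If that unit certifies $p_t$, add $t$ to $\mathcal C$.
   - Otherwise request $\hat y_t$ and then toss a fair coin. On heads, train the forecaster on $(p_t,x_t,D_t)$. On tails, add $t$ to the block without reading $D_t$.
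   - If the block now has $n$ periods, run Algorithm 2.

---
**Algorithm 2:** Audit

1. Let $X$ have the rows $\phi_t^\top$ of the block, and let $H$ be the orthogonal projection onto its column space. Let $H^\circ$ be $H$ with its diagonal set to zero. Choose $\hat w$ with $X\hat w=H\hat y$.
2. Read the block's demands $D$. Compute $W=(D-X\hat w)^\top H^\circ(D-X\hat w)$, and accept if $W\le18n\Lambda^2h^2$.
3. On acceptance:
   - Discard periods with $H_{tt}>1/2$. Then discard periods whose price occurs fewer than $n_0$ times among those left.
   - Summing over the retained periods, put $B=\frac1n\sum\phi_t\phi_t^\top$ and add $\frac1n\sum\varphi(p_t)\varphi(p_t)^\top$ to $\Phi$.
   - Add $B$ to $S$, add $B\hat w$ to $z$, and set $\bar w=S^{-1}z$.
   - Take an $S$-orthonormal basis of solutions of $Su=\tau(\Phi\otimes I_d)u$. Let the columns of $U$ be those with $\tau<c_0/2$. Empty $\mathcal C$.
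4. Empty the block.

---

The policy runs in polynomial time and requests at most one forecast per period. The following theorem is proved in Appendix A.

**Theorem 1** *Under Assumptions 1 and 2, for every forecaster, Algorithm 1 has regret*
$$\widetilde{\mathcal O}\big(\sqrt{T\mathcal E}+\sqrt{dT}+\rho(\sqrt d)\big).\tag{3}$$
*More generally, suppose Assumption 2 holds and $\|\theta(p)\|\le1$. On any menu of at most $T$ prices satisfying (2) with $\Delta\le1$, the regret against the best menu price for each context is*
$$\widetilde{\mathcal O}\Big(\sqrt{T\big(\mathcal E+N\sqrt d\big)}+\Delta T+d|\mathcal P|\Big).\tag{4}$$

With one price per segment, $m=1$ and $\Delta=0$, bound (4) applies to $N$-armed linear contextual bandits with any relation among the arms. It replaces the product $N\mathcal E$ of [11] by the sum $\mathcal E+N\sqrt d$, at an additive cost of $Nd$.

Assumption 2(b) cannot simply be dropped. With $d$ equally likely one-hot contexts, regret $\Omega(\sqrt{NdT})$ is necessary on a family of $N^d$ instances [3], although $\mathcal E=\widetilde{\mathcal O}(d)$ is achievable there.

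The next theorem, proved in Appendix B, shows that the testing term in (3) is necessary.

**Theorem 2** *Let contexts be uniform on $\{-1,1\}^d$ and noise be standard normal. There is $c>0$, depending only on $k$, such that every policy satisfies*
$$\sup_{\theta\in\mathcal F_1}R^\pi(T)\ge c\big(\sqrt{dT}+\rho(\sqrt d)/\sqrt{\ln T}\big).$$

In the hard instances, context matters in one unknown price segment and along one unknown direction. Either unknown would be cheap to find given the other. With both unknown, the seller must run a $d$-dimensional test in most segments. A known baseline demand proportional to $1/p$ changes no regret, so the bound also applies to $f(p)+w(p)\,a^\top x$. That model differs from the one in [5] only by the factor $w$.

## 3 Dynamic Pricing with Unknown Structure

Since Algorithm 1 is not tuned to $\mathcal E$, model selection can be left to the forecaster. Write $\|\theta\|_\infty=\sup_p\|\theta(p)\|$. The following theorem is proved in Appendix C.

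**Theorem 3** *Fix countably many candidate curves $\theta_1,\theta_2,\dots$ and positive weights $\nu_i$ summing to one. There is a forecaster with which, under Assumptions 1 and 2, Algorithm 1 has regret*
$$\widetilde{\mathcal O}\Big(\inf_i\big\{T\|\theta-\theta_i\|_\infty+\sqrt{T\ln(1/\nu_i)}\big\}+\sqrt{dT}+\rho(\sqrt d)\Big).\tag{5}$$
*For one choice of candidates, the upper bound in (1) holds on $\mathcal F_r$ simultaneously for all $1\le r\le d$.*

A seller may thus list low-rank, sparse and parametric models together. The regret depends on the best trade-off between approximation error and description length. Neither is multiplied by the number of prices or by a power of $d$.

The matching lower bound is proved in Appendix D.

**Theorem 4** *In the setting of Theorem 2, for every $1\le r\le d$ and every policy,*
$$\sup_{\theta\in\mathcal F_r}R^\pi(T)=\widetilde\Omega\Big(\sqrt{dT}+\rho\big(r\vee\sqrt d\big)+\min\big\{\sqrt{rdT},\rho(d)\big\}\Big).$$

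At long horizons the middle term dominates, and there is a transition at $r=\sqrt d$. Above it, estimation determines the regret, and lower rank helps. Below it, testing determines the regret, and rank one is as hard as rank $\sqrt d$.

## 4 Conclusion

With spread contexts, the regret of pricing is bounded by the cost of forecasting plus the cost of testing the forecasts. This sum is minimax optimal at every rank.

Three limitations remain. The forecaster in Theorem 3 is not computationally efficient. We have not determined the low-rank rate for arbitrary high-dimensional context distributions. Finally, the policy uses $k$ and $\delta$, and adapting to smoothness at the optimal rate is impossible in general, even without contexts [23].

## Appendix A. Proof of Theorem 1

We prove (4) and then deduce (3). We use two published inequalities.

- **Hanson–Wright [21].** Let $\varepsilon$ have independent centered $\sigma$-sub-Gaussian coordinates, and let $A$ have zero diagonal. With probability at least $1-2e^{-u}$, $|\varepsilon^\top A\varepsilon|\le C\sigma^2(\|A\|_F\sqrt u+\|A\|u)$, for an absolute constant $C$.
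- **Self-normalized bound [1, Theorem 1].** Let $\psi_s$ be predictable, $\varepsilon_s$ conditionally $\sigma$-sub-Gaussian, and $V=I+\sum\psi_s\psi_s^\top$. With probability at least $1-e^{-u}$, at all times $\|\sum\psi_s\varepsilon_s\|_{V^{-1}}^2\le\sigma^2(\ln\det V+2u)$.

Integrating the union bound in Assumption 2(a) also gives, for any at most $T^2$ fixed vectors,
$$\mathbb E\max_i|v_i^\top x|^s=\mathcal O\big(\ell^s\max_i\|v_i\|^s\big),\qquad s=1,2,4.\tag{6}$$

Fix a unit and write $w^*=w_j^*$. In any state, decompose $w^*-\bar w=U\alpha+e$, where $e$ lies in the span of the generalized eigenvectors not included in $U$. With $\xi(p)=e(p)+\theta(p)-w^*(p)$,
$$\mu(p,x)=\phi^\top\bar w+\psi^\top\alpha+\xi(p)^\top x.\tag{7}$$
For an audit, put $g=X(w^*-\hat w)$ and $b_t=(\theta(p_t)-w^*(p_t))^\top x_t$. Then $D-X\hat w=g+b+\varepsilon$.

### A.1. The good event

Let $\mathcal G$ be the event that the following statements hold.

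- **(G1)** In every period, $|v^\top x_t|\le\Lambda\|v\|$ for each coordinate vector $v$, and for $v=\theta(p)$, $\theta(p)-w^*(p)$ and the current $\xi(p)$, at every menu price and level.
- **(G2)** For every set $A$ of at least $n_0$ periods, $|A|^{-1}\sum_{t\in A}x_tx_t^\top$ has fewer than $q_0$ eigenvalues below $c_0$.
- **(G3)** In every audit, $|\varepsilon^\top H^\circ\varepsilon|\le\Lambda^2\sqrt d$, and $|v^\top H^\circ\varepsilon|\le\Lambda\|H^\circ v\|$ for $v=g,b$.
- **(G4)** In every unit, at all times, $\|\sum_{s\in\mathcal C}\psi_s\varepsilon_s\|^2_{V^{-1}}\le\sigma^2(\ln\det V+6\ell)$.

**Lemma 1** $\mathbb P(\mathcal G^c)=\mathcal O(T^{-2})$.

*Proof.* (G1) concerns at most $4T^2$ vectors per period, all determined before $x_t$. If $C_1\ge6\kappa$, each fails with probability at most $T^{-6}$. On (G1), $\|x_t\|\le\Lambda\sqrt d$.

(G2) is trivial if $q_0>d$. Otherwise, take a net of the $d\times q_0$ matrices with orthonormal columns, of Frobenius radius $(2\kappa\Lambda\sqrt d)^{-1}$ and size $T^{\mathcal O(dq_0)}$. For a member $F$, Assumption 2(b) gives $\mathbb P(\|F^\top x\|<1/\kappa)\le T^{-2}$. This inequality holds in at least $s$ periods with probability at most $\binom TsT^{-2s}\le T^{-s}$.

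Take $s=\lceil n_0/2\rceil$ and $C_2$ large, and apply a union bound. On (G1), outside an event of probability $T^{-2}$, *every* $F$ with orthonormal columns has $\|F^\top x_t\|<1/(2\kappa)$ in fewer than $n_0/2$ periods. Hence
$$|A|^{-1}\sum_{t\in A}\|F^\top x_t\|^2\ge\frac1{8\kappa^2}=c_0q_0 .$$
Choosing the bottom $q_0$ eigenvectors as the columns of $F$ proves (G2).

For (G3), no demand in a block is read before its audit. We may therefore draw those noises at the audit, independently given everything observed so far. At that time $H,g,b$ are fixed. Both $H$ and its diagonal lie between $0$ and $I$, so $\|H^\circ\|\le1$. Also $\|H^\circ\|_F^2\le md$. For large $C_1$, Hanson–Wright and the sub-Gaussian tail bound give failure probability $\mathcal O(T^{-3})$ for each of at most $T$ audits.

For (G4), a nontrivial correction regression starts only at an acceptance. Apply the self-normalized bound with $u=3\ell$ to each of these at most $T$ regressions. ∎

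### A.2. Audits and confidence bounds

The next three lemmas hold on $\mathcal G$.

**Lemma 2** *An accepted block satisfies $\|\hat w-w^*\|_B^2\le120\Lambda^2h^2$. A rejected block satisfies $\sum_t(\hat y_t-\mu(p_t,x_t))^2>n\Lambda^2h^2$.*

*Proof.* Put $\eta^2=n\Lambda^2h^2\ge\Lambda^2\sqrt d$. Since $\Delta\le h$, (G1) gives $\|b\|\le\eta$. Since $Hg=g$, we have $(H^\circ g)_t=(1-H_{tt})g_t$. Thus
$$Q:=g^\top H^\circ g=\sum_t(1-H_{tt})g_t^2,\qquad\|H^\circ g\|^2\le Q .$$
Expanding $W$ and using (G3),
$$|W-Q|\le4\eta\sqrt Q+4\eta^2\le Q/2+12\eta^2 .$$
Acceptance therefore gives $Q\le60\eta^2$. Retained periods have $1-H_{tt}\ge1/2$, so $\|\hat w-w^*\|_B^2\le2Q/n\le120\Lambda^2h^2$.

Rejection gives $Q>4\eta^2$. Let $\mu$ denote the block's vector of mean demands. Then $g=H(\mu-\hat y-b)$, so $2\eta<\|g\|\le\|\mu-\hat y\|+\eta$. ∎

**Lemma 3** *Each unit accepts $\mathcal O(\ell)$ blocks. At all times $U$ has at most $2mq_0$ columns, $\|\alpha\|=\mathcal O(\ell^{3/2}h)$, and $\|\xi(p)\|=\mathcal O(\ell^{5/2}h)$ for every certified $p$.*

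*Proof.* Because $\operatorname{tr}H\le md$, an audit discards at most $2md+n_0|\mathcal P_j|\le n/2$ periods. The matrix $\Phi$ is constant while a block fills, and all prices in the block are uncertified. The increment $\Phi'$ therefore has $\operatorname{tr}(\Phi^{-1}\Phi')\ge1/2$, so acceptance multiplies $\det\Phi$ by at least $3/2$. Since $T^{-1}I\preceq\Phi\preceq(T+1)I$, there are $\mathcal O(\ell)$ acceptances.

Consider a price $p$ retained $n_p\ge n_0$ times in an accepted block. By (G2), its contexts satisfy $\sum x_tx_t^\top\succeq c_0n_p(I-\Pi)$ for a projection $\Pi$ of rank below $q_0$. Summing over accepted blocks and their retained prices gives
$$S\succeq c_0(\Phi\otimes I-E),\qquad E=\sum\frac{n_p}n\,\varphi(p)\varphi(p)^\top\otimes\Pi,$$
where $\Pi$ depends on the term. Moreover,
$$\operatorname{tr}\big((\Phi\otimes I)^{-1}E\big)\le q_0\sum\frac{n_p}n\|\varphi(p)\|_{\Phi^{-1}}^2\le mq_0 .$$
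Rescale the columns of $U$ to be orthonormal for $\Phi\otimes I$. Each then has $u^\top Su<c_0/2$, and hence $u^\top Eu>1/2$. By the trace bound there are at most $2mq_0$ of them.

Finally, $\bar w$ minimizes $G(w)=h^2\|w\|^2+\sum\|w-\hat w\|_B^2$, where the sum is over accepted blocks. By Lemma 2,
$$\|\alpha\|^2+\|e\|_S^2=\|w^*-\bar w\|_S^2=G(w^*)-G(\bar w)\le G(w^*)=\mathcal O(\ell^3h^2).$$
A certified price has $\varphi(p)\varphi(p)^\top\preceq\Phi$. Hence
$$\|e(p)\|^2\le\|e\|^2_{\Phi\otimes I}\le(2/c_0)\|e\|_S^2=\mathcal O(\ell^5h^2).$$
Adding $\|\theta(p)-w^*(p)\|\le h$ gives the bound on $\xi(p)$. ∎

**Lemma 4** *Each unit receives $\mathcal O(\ell^4/h^2)$ correction periods. Whenever it covers $(p,x_t)$, we have $|\hat\mu(p,x_t)-\mu(p,x_t)|\le\gamma h$.*

*Proof.* Since $U^\top SU=I$ and $S\succeq h^2I$, we have $\|\psi\|\le\|\phi\|/h\le\Lambda\sqrt{dT}$. With Lemma 3, this gives $\ln\det V=\mathcal O(\ell^3)$. Each correction period multiplies $\det V$ by more than $1+h^2$, so $|\mathcal C|=\mathcal O(\ell^3/h^2)$. The set is emptied $\mathcal O(\ell)$ times, which proves the first claim.

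By (G1) and Lemma 3, the last term of (7) has absolute value at most $\zeta=\mathcal O(\ell^{7/2}h)$, both at $(p,x_t)$ and in every period of $\mathcal C$. Let $\hat\alpha=V^{-1}\sum_{\mathcal C}\psi_s(D_s-\phi_s^\top\bar w)$. For any numbers $\zeta_s$, we have $\|\sum\psi_s\zeta_s\|_{V^{-1}}\le(\sum\zeta_s^2)^{1/2}$. Therefore (7) and (G4) give
$$\|\hat\alpha-\alpha\|_V\le\|\alpha\|+\zeta\sqrt{|\mathcal C|}+\sigma\sqrt{\ln\det V+6\ell}=\mathcal O(\ell^5).$$
At a covered pair, the error is at most $h\|\hat\alpha-\alpha\|_V+\zeta\le\gamma h$ for large $C_3$. ∎

### A.3. Summing the regret

By (G1), the confidence bound also holds at level $0$. On $\mathcal G$, the index of each price is therefore an upper bound on its revenue. The regret against the menu in period $t$ is then at most $4\gamma h_{i(p_t)}$.

Let $T_i$ count the periods assigned to level $i$, and let $T_i^{\rm a}$ count the audit periods among them. Let $\mathcal E^{\rm a}$ be the total squared forecast error over all audit periods. Lemma 3 bounds the accepted and unfinished blocks, and Lemma 2 bounds the rejected ones. On $\mathcal G$,
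$$T_i^{\rm a}\le\widetilde{\mathcal O}\big(N\sqrt d/h_i^2+d|\mathcal P|\big)+\mathcal E^{\rm a}/h_i^2 .$$
The coin is tossed after the forecast. Hence $\mathbb E\,\mathcal E^{\rm a}=\mathcal E$, and each level has equal expected numbers of training and audit periods. Adding the correction periods and using Lemma 1,
$$\mathbb E\,T_i\le\min\Big\{T,\ \widetilde{\mathcal O}\Big(\frac{\mathcal E+N\sqrt d}{h_i^2}+d|\mathcal P|\Big)\Big\}.$$

Regret in any period is at most $4\|x_t\|$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $\mathcal O(\sqrt d)$ in total. The regret against the menu is thus at most
$$8\gamma\sum_{i=1}^Jh_i\,\mathbb E\,T_i+4\gamma h_JT+\mathcal O(\sqrt d).$$
Now $h\min\{T,a/h^2\}\le\sqrt{aT}$, $J=\mathcal O(\ell)$ and $h_J<2(\Delta\vee T^{-1/2})$. This proves (4).

For the menu of Section 2, the definition of $\epsilon$ gives
$$N\sqrt d\le\sqrt d+(\delta/\epsilon)^{1/k}\sqrt d\le2\epsilon^2T,\qquad d|\mathcal P|\le2d/\epsilon\le2\epsilon T .$$
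So (4) is $\widetilde{\mathcal O}(\sqrt{T\mathcal E}+\epsilon T)$.

It remains to compare the menu with all prices. The curve $p\,\theta(p)$ is $3$-Lipschitz. Rounding the optimal price to a grid of $T^2$ midpoints loses at most $3\|x_t\|/T^2$. Rounding from that grid to $\mathcal P$ loses $\mathcal O(\ell\epsilon)$ in expectation, by (6). This proves (3). ∎

## Appendix B. Proof of Theorem 2

### B.1. Preliminaries

**Tails.** Let $\lambda=20\ln T$ and $Y=v^\top x$, with $x$ uniform on the cube. Even moments of $Y$ are at most the Gaussian ones. By Hölder's inequality, Paley–Zygmund and symmetry,
$$\mathbb E|Y|\ge\|v\|/\sqrt3,\qquad\mathbb P(Y\ge\|v\|/2)\ge3/32.\tag{8}$$
By Hoeffding's inequality and Cauchy–Schwarz,
$$\mathbb E\big[|Y|^s\,\mathbf 1\{Y^2>\lambda\|v\|^2\}\big]\le\|v\|^sT^{-2},\qquad s=1,2,4.\tag{9}$$

**Information.** Suppose demand is indexed by a uniform sign vector $\omega$, and let $\mathcal H_t$ be the history through period $t$. Let $\mu_t$ be the mean demand in period $t$, and $\mu_t^0$ the mean in a reference environment that does not depend on $\omega$. For $t\le T$,
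$$\mathbb E\big\|\mathbb E[\omega\mid\mathcal H_t]\big\|^2\le2\,\mathrm I(\omega;\mathcal H_T)\le\mathbb E\sum_{s=1}^T(\mu_s-\mu_s^0)^2.\tag{10}$$
The first step is Pinsker's inequality for each coordinate, followed by superadditivity of mutual information for independent coordinates. The second bounds mutual information by the average KL divergence from the reference and applies the chain rule.

**Bumps.** Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[0,1]$ with $\chi(1/2)=1$. Divide $[1,2]$ into $M$ equal intervals $I_j$, and set
$$\theta(p)=\frac1p\sum_{j=1}^M\chi\big(M(p-1)-j+1\big)\,v_j.\tag{11}$$
With $a=\max_j\|v_j\|$, Leibniz's rule gives $\|\theta^{(i)}\|\le C_kaM^i$ for $i\le m$. The increment of $\theta^{(m-1)}$ is therefore at most
$$C_kaM^{m-1}\min\{2,M|p-p'|\}\le2C_kaM^k|p-p'|^{k-m+1}.$$
Thus Assumption 1 holds whenever $a\le c_k\delta M^{-k}$, where $c_k=1/(2C_k)$. The optimal revenue is $\max\{0,\max_jv_j^\top x\}$.

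### B.2. The term $\sqrt{dT}$

Take $\theta\equiv v=\epsilon\omega/\sqrt d$, with $\omega$ uniform on $\{-1,1\}^d$ and $\epsilon=\frac14\sqrt{d/T}$. Put $Y_t=v^\top x_t$ and $\hat Y_t=\mathbb E[v\mid\mathcal H_{t-1}]^\top x_t$.

The optimal revenue is $\frac32Y_t+\frac12|Y_t|$. The policy earns at most $\mathbb E[\frac32\hat Y_t+\frac12|\hat Y_t|]$. By (10), $\mathbb E|\hat Y_t|\le\epsilon\sqrt{T\epsilon^2/d}=\epsilon/4$. By (8), each period has regret at least $\frac\epsilon2(1/\sqrt3-1/4)$. The total is $\Omega(\sqrt{dT})$.

### B.3. The testing term

If $N_{\sqrt d}<160\sqrt d$, then $\rho(\sqrt d)\le\sqrt{160dT}$ and B.2 suffices. Otherwise $T\ge160^3$. Set
$$M=\lceil N_{\sqrt d}\rceil,\qquad n=\lceil4T/M\rceil,\qquad\epsilon=c\,\delta M^{-k}/\sqrt\lambda,\qquad c=\min\{c_k,1/6\}.$$
Then
$$n\le5T/M\le T/32,\qquad\lambda n\epsilon^2\le5c^2\sqrt d,\qquad\lambda\epsilon^2\le c^2/d.\tag{12}$$

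Let $T_j$ count the prices in $I_j$, and let $P_0$ be the law of the history when $\theta=0$. Choose $j$ with $\mathbb E_0T_j\le T/M$. Then $P_0(T_j\le n)\ge3/4$.

Use (11) with $v_j=v=\epsilon\omega/\sqrt d$ and all other vectors zero, where $\omega$ is uniform on the cube. These instances lie in $\mathcal F_1$.

Temporarily modify the environment so that mean demand becomes zero after the first $n$ prices in $I_j$. This does not change the probability of $\{T_j\le n\}$. Let $\bar P$ be the resulting law, averaged over $\omega$. Let $\iota_t$ indicate that $p_t$ is one of those first $n$ prices. Mean demand is $\beta_tY_t$, where $Y_t=v^\top x_t$ and $\beta_t\in[0,\iota_t]$ is known once $p_t$ is chosen.

Put $\hat v_t=\mathbb E[v\mid\mathcal H_t]$. By (9), (10) and $\sum_t\iota_t\le n$,
$$\mathbb E\|\hat v_T\|^2\le\frac{\epsilon^2}d\sum_t\mathbb E[\iota_tY_t^2]\le\frac{2\lambda n\epsilon^4}d.\tag{13}$$

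Condition on $(\mathcal H_{t-1},x_t,p_t)$, which gives the same posterior for $v$ as $\mathcal H_{t-1}$. The law of $D_t$ is then a Gaussian mixture. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is $\mathbb E\exp(\beta_t^2YY')-1$, where $Y,Y'$ are independent posterior copies of $Y_t$. By (12), $|YY'|\le\epsilon^2d\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$, the bound $\mathrm{KL}\le\chi^2$, and the chain rule,
$$\mathrm{KL}(\bar P\|P_0)\le\sum_t\mathbb E\big[\iota_t(\hat v_{t-1}^\top x_t)^2\big]+\sum_t\mathbb E[\iota_tY_t^4].$$

The policy may choose $\iota_t$ after seeing $x_t$, and (9) limits what it gains by doing so. Together with conditional Jensen's inequality, (9) gives
$$\mathbb E\big[\iota_t(\hat v_{t-1}^\top x_t)^2\big]\le\mathbb E\big[(\lambda\iota_t+T^{-2})\|\hat v_{t-1}\|^2\big]\le\mathbb E\big[(\lambda\iota_t+T^{-2})\|\hat v_T\|^2\big].$$
By (12) and (13), the first sum is at most $4(\lambda n\epsilon^2)^2/d\le100c^4$. By (9) and (12), the second is at most $2\lambda^2n\epsilon^4\le10c^4$. Thus the divergence is at most $1/8$, and Pinsker's inequality gives $\bar P(T_j\le n)\ge1/2$.

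Return to the unmodified instances. By (8) and Chebyshev's inequality, with probability at least $3/4$ there are at least $T/16$ periods with $Y_t\ge\epsilon/2$. So with probability at least $1/4$, at least $T/32$ of them have a price outside $I_j$. Each such period loses at least $\epsilon/2$. The regret averaged over $\omega$ is therefore at least
$$\epsilon T/256=\Omega\big(\rho(\sqrt d)/\sqrt{\ln T}\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

Clip the training demands and the candidate predictions to $[-2\Lambda,2\Lambda]$, obtaining $\tilde D_t$ and $y_{i,t}$. Square loss on this interval is $1/(32\Lambda^2)$-exp-concave. The exponentially weighted average with prior $\nu$ therefore satisfies, on every training sequence [7, Section 3.3],
$$\sum_t(\hat y_t-\tilde D_t)^2\le\sum_t(y_{i,t}-\tilde D_t)^2+32\Lambda^2\ln(1/\nu_i).$$

Let $\mu_t=\mu(p_t,x_t)$ and $\tilde\mu_t=\mathbb E[\tilde D_t\mid p_t,x_t]$. Whether a period is used for training does not depend on its noise. After taking expectations, the same inequality therefore holds with $\tilde\mu_t$ in place of $\tilde D_t$.

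We have $\mathbb P(|D_t|>2\Lambda)=\mathcal O(T^{-5})$, and $\mathbb ED_t^4=\mathcal O(\ell^4)$ by (6). Cauchy–Schwarz gives $\mathbb E\sum_t(\tilde\mu_t-\mu_t)^2=\mathcal O(1)$. Clipping can only move a candidate prediction closer to $\tilde\mu_t$. Applying (6) to the vectors $\theta_i(p)-\theta(p)$, $p\in\mathcal P$, we obtain
$$\mathcal E=\widetilde{\mathcal O}\big(1+\ln(1/\nu_i)+T\|\theta-\theta_i\|_\infty^2\big).$$
Theorem 1 now gives (5).

For the second claim, let $\theta\in\mathcal F_r$. Its piecewise Taylor approximation on $M\le T$ equal intervals has error at most $\delta M^{-k}$. The Taylor coefficients have norm at most one and lie in the span of $\theta$. They form a $d\times mM$ matrix of rank at most $s=\min\{r,mM\}$.

Factor this matrix as a $d\times s$ matrix with orthonormal columns times an $s\times mM$ matrix with entries in $[-1,1]$. Rounding both factors to multiples of $T^{-2}$ changes the curve by $\mathcal O(1/T)$.

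Take all such rounded curves as candidates. Give equal weight to each pair $(s,M)$, and equal weights within a pair. This choice does not depend on $r$. For each $M\le T$, the infimum in (5) is
$$\widetilde{\mathcal O}\Big(\delta M^{-k}T+\sqrt{T\,s\,(d+mM)}\Big).$$

- With $M=\lceil N_r\rceil$ and $s\le r$, this is $\widetilde{\mathcal O}(\rho(r)+\sqrt{rdT})$.
- With $M=\lceil N_d\rceil$ and $s(d+mM)\le2mMd$, it is $\widetilde{\mathcal O}(\rho(d)+\sqrt{dT})$.

Taking the smaller of the two in (5) gives (1). ∎

## Appendix D. Proof of Theorem 4

We use the notation of B.1.

**Lemma 5** *Let $K=2^b\le T$ and $s\ge1$, with integers $b\ge0$ and $b+s\le d$. On instances of rank at most $b+\min\{K,s\}$, every policy has worst-case regret $\widetilde\Omega\big(\min\{\delta K^{-k}T,\sqrt{KsT}\}\big)$.*

*Proof.* Let $z$ be the first $b$ coordinates of the context and $x'$ the next $s$. For each $a\in\{-1,1\}^b$, draw $\omega_a$ independently and uniformly from $\{-1,1\}^s$. Use (11) with $2K$ intervals and the vectors
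$$v_{a,\pm}=\epsilon\big(\sqrt\lambda\,a,\ \pm\omega_a/\sqrt s,\ 0\big),\qquad\epsilon=\min\Big\{\frac{c_k\delta(2K)^{-k}}{\sqrt{\lambda b+1}},\ \sqrt{\frac{Ks}{128\lambda T}}\Big\}.$$
These instances satisfy Assumption 1 and have the stated rank.

Fix a period. Put $Y_a=\epsilon\,\omega_a^\top x'/\sqrt s$, and define $\hat Y_a$ by replacing $\omega_a$ with its posterior mean. The optimal revenue is at least $\epsilon\sqrt\lambda\,b+|Y_z|$. Since $a^\top z\le b-2$ for $a\ne z$, the posterior mean revenue of any price is at most
$$\epsilon\sqrt\lambda\,b+|\hat Y_z|+\sum_a\big(|\hat Y_a|-\epsilon\sqrt\lambda\big)_+ .$$
By (9), the last sum has expectation at most $K\epsilon/T^2\le\epsilon/3$. Also by (9), $\mathbb E\max_aY_a^2\le2\lambda\epsilon^2$.

Apply (10) with the reference $\omega=0$. Since $z$ is uniform and independent of $x'$ and the history,
$$\mathbb E\,\hat Y_z^2\le\frac{\epsilon^2}{Ks}\cdot2\lambda T\epsilon^2\le\frac{\epsilon^2}{64}.$$
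By (8), the regret in this period is at least $\epsilon(1/\sqrt3-1/8-1/3)>\epsilon/10$. ∎

Theorem 2 supplies the terms $\sqrt{dT}$ and $\rho(\sqrt d)$. If $r<4\log_2T$, these dominate the others up to logarithmic factors. Suppose then that $r\ge4\log_2T$, so that $b\le r/4$ whenever $2^b\le T$.

**The term $\rho(r)$.** If $N_r<1$, then $\rho(r)\le\sqrt{dT}$. Otherwise apply Lemma 5 with $s=\lfloor r/2\rfloor$ and $K$ the largest power of two not exceeding $N_r$. The rank is at most $r$, and both quantities in the minimum are $\Omega(\rho(r))$.

**The term $\min\{\sqrt{rdT},\rho(d)\}$.** If $N_d<1$, then $\rho(d)\le\sqrt{dT}$. Otherwise take $s=\lfloor d/2\rfloor$ and $K$ the largest power of two not exceeding $\min\{r/2,N_d\}$. The rank is again at most $r$, and
$$\delta K^{-k}T\ge\rho(d),\qquad\sqrt{KsT}=\Omega\big(\min\{\sqrt{rdT},\rho(d)\}\big).$$

The worst-case regret is at least the largest of these four lower bounds, and hence at least their average. ∎
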